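# The Coupon Collector–LRU Relation for Random Walks on Groups and on Rapidly Mixing Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berthet proposed, for independent requests, that the miss rate of an LRU cache of size $j$ is asymptotically the reciprocal of the expected wait between the $j$-th and the $(j+1)$-th new coupon. We determine the infinite finitely generated groups on which this relation holds for every symmetric, finitely supported, generating random walk: they are $\mathbb Z$ and the groups that are not virtually cyclic. This gives a term-by-term form of the Dvoretzky–Erdős laws for the range. We also prove the relation for simple random walk on finite graphs of bounded degree, when the lazy walk mixes within $j^{1/10}$ steps and the cache leaves out a fixed fraction of the vertices.

# 1. Introduction

A Least Recently Used (LRU) cache of size $j$ holds the first $j$ distinct items met when the requests are read backwards. This ties it to the Coupon Collector Problem [Flajolet92]. Let $MR[j]$ be the miss rate and $T_j$ the number of requests needed to see $j$ distinct items. Berthet [Berthet17] put forward the relation

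$$\boxed{MR[j]\cdot\Delta E[T_j]\to1},\qquad \Delta E[T_j]=E[T_{j+1}]-E[T_j]. \tag{R}$$

His setting is the Independent Reference Model (IRM). Caches, however, are built to exploit dependence between requests. A standard model of this dependence is a walk on a graph of items [Borodin95, Karlin00], such as a user moving over the tiles of a map.

For a walk, the hard factor in (R) is $\Delta E[T_j]$. It is the mean time needed to leave the random set of sites already visited, when that set has exactly $j$ elements.

### (i) Organization of the document

Our main result, Theorem 2 in Section 3, concerns symmetric, finitely supported, generating walks on an infinite finitely generated group. Relation (R) holds for all of them unless the group is virtually cyclic and has torsion. On each such exceptional group it fails for some walk.

Section 2 first gives an exact relation for stationary requests. Section 4 treats finite graphs of bounded degree that mix rapidly. Section 5 concludes, Section 6 lists the references, and the proofs of the asymptotic results are in Appendices 7 to 11.

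### (ii) Main reference works

[Dvoretzky51] proves laws of large numbers for the number of sites visited by a lattice walk. The transient case was extended by Kesten, Spitzer and Whitman [Spitzer76], and to groups by [Derriennic80]. Fluctuations are described in [Jain71] and [LeGall86]. These results give the growth of $E[T_j]$, hence long averages of $\Delta E[T_j]$. They do not give a single term, and Appendix 10 shows that single terms can oscillate.

[Fagin77] approximates the LRU miss rate through the working set under IRM. [Jiang18] extends this to independent stationary streams, one for each item, a hypothesis that excludes our walks. [Xiang13] uses similar conversions between fill time and miss rate to model program traces.

[Berthet17] observes that (R) is an identity for equally likely items, and argues for it in general from Fagin's approximation.

[Régnier23] studies the waits between new sites by scaling arguments and simulation. We know of no earlier proof of the asymptotics of $\Delta E[T_j]$, even for simple random walk on $\mathbb Z^2$ or $\mathbb Z^3$.

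### (iii) Notation

Requests are $(X_t)_{t\in\mathbb Z}$, and the pattern of equalities between them is stationary. The variable $W_k$ counts the distinct items among $X_1,\dots,X_k$, and $T_j=\min\{k:W_k=j\}$. We write

$$u_j=\Delta E[T_j]=\sum_{k\ge1}\Pr[W_k=j],\qquad \gamma(t)=\Pr[X_0\notin\{X_1,\dots,X_t\}].$$

Counting last visits gives $E[W_k]=\sum_{t<k}\gamma(t)$. The miss rate $MR[j]$ is the probability that $X_0$ is not among the last $j$ distinct items requested before it.

We put $L=\ln j$. A quantity is *negligible* if it is $O(j^{-A})$ for every $A$. Positive constants $c,C$ depend only on the fixed data and may change from line to line.

# 2. An Exact Relation for Stationary Requests

### (i) Formula

Let $M_j$ be the event that $X_0$ is absent from $X_1,\dots,X_{T_j}$. The following is a variant of Kac's recurrence lemma [Kac47].

**Proposition 1.** *Suppose that the past and the future each contain more than $j$ distinct items almost surely. Then $MR[j]=\Pr[M_j]$ and*

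$$\boxed{MR[j]\cdot E[\,T_{j+1}-T_j\mid M_j\,]=1}.$$

*Proof.* Call a window tight if it has $j+1$ distinct items and each of its two end items occurs only once in it. A miss at time 0 means that a tight window ends at 0. The event $M_j$ means that one starts at 0. The window is unique in both cases, so stationarity makes the probabilities equal.

Next, $E[(T_{j+1}-T_j)1_{M_j}]$ is the sum over $k$ of the probability that $X_1,\dots,X_k$ has $j$ distinct items and $X_0,\dots,X_k$ has $j+1$. Shift the $k$-th term by $-k$. The sum becomes the expected number of times that the count, read backwards from 0, passes from $j$ to $j+1$. This number is 1. QED

Thus (R) says that the conditioning on $M_j$ can be dropped.

### (ii) Two simple cases

Under IRM, let $U$ be the total popularity of the items unseen at time $T_j$. The product in (R) is $E[U]\,E[1/U]$, which equals 1 for equally likely items.

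For simple random walk on $\mathbb Z$, the gambler's ruin formulas give $MR[j]=1/j$ and $u_j=j$. The product is again exactly 1.

# 3. Relation between Waiting Time and LRU Miss Rate on a Group

### (i) Statement

Let $G$ be a group, and let the increments $X_t^{-1}X_{t+1}$ be independent with law $\mu$. We call $\mu$ *admissible* if $\mu(x)=\mu(x^{-1})$ and its support is finite and generates $G$. A group is *virtually* $H$ if it has a subgroup of finite index isomorphic to $H$.

**Theorem 2.** *Let $G$ be an infinite finitely generated group. Then*

$$\boxed{\text{(R) holds for every admissible }\mu\iff G\cong\mathbb Z\ \text{ or }\ G\text{ is not virtually cyclic}.}$$

*If $G$ is neither virtually cyclic nor virtually $\mathbb Z^2$, then (R) holds for every $\mu$ whose support contains a symmetric generating set, with no further symmetry or moment assumption.*

A torsion-free virtually cyclic group is cyclic. So (R) holds for all admissible walks on infinite torsion-free groups.

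### (ii) Summary of formulas

The proof gives the following values.

| Walk | $\Delta E[T_j]$ and $1/MR[j]$ |
|---|---|
| Admissible on $\mathbb Z$, with variance $\sigma^2$ | $\sim j/\sigma^2$ |
| Simple random walk on $\mathbb Z^2$ | $\sim(\ln j)/\pi$ |
| Admissible on a virtually $\mathbb Z^2$ group | equivalent, and of order $\ln j$ |
| As in the last sentence of Theorem 2 | $\to1/\Pr[\text{no return}]$ |

### (iii) Scheme of the proof

When $G$ is not virtually cyclic, we first compute averages of $u_n$ over short ranges of $n$. We then show that $u_n$ does not oscillate within such a range. To do so, we insert loops that leave the visited set along its boundary. The insertions are conditionally independent, and isoperimetry supplies many places for them. In the plane, loops of many sizes are needed.

The insertion is inspired by Kesten's pattern argument [Kesten63]. Bounding a characteristic function by conditional independence and two-point components follows [Dobrushin77] and [McDonald79]. The averages use the block decomposition of the range, as in [LeGall86].

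On a virtually cyclic group, large sets can have bounded boundary, so this smoothing is unavailable. For $\mathbb Z$ we stretch the middle of the path instead. When there is torsion, a walk can fill whole cosets of a finite subgroup, and the long waits occur at multiples of its order.

# 4. Case of a Finite Reference Set

The lazy simple random walk on a graph stays put with probability $1/2$ and otherwise moves to a uniform neighbour. Its mixing time $\tau$ is the first time at which it is within $1/4$ of stationarity in total variation, from every start.

**Theorem 3.** *Fix $d$ and $\varepsilon>0$. Let the requests be the stationary lazy simple random walk on a connected graph with $N$ vertices and degrees at most $d$. Then (R) holds as $j\to\infty$, uniformly over all such graphs with*

$$\tau\le j^{1/10}\quad\text{and}\quad j\le(1-\varepsilon)N.$$

The graph need not have any symmetry. For bounded-degree expanders, this covers $C(\ln N)^{10}\le j\le(1-\varepsilon)N$.

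Making a walk lazy doubles $u_j$ and halves $MR[j]$. The conclusion therefore also holds for the ordinary walk on these graphs.

# 5. Conclusion

Berthet's relation holds well beyond independent requests, at each large cache size and without averaging. For admissible walks on infinite groups, it can fail only through linear growth combined with torsion.

We have not determined which individual walks satisfy it on those exceptional groups. Steps of unbounded length on groups of linear or quadratic growth are also left open.

# 7. Appendix: From Averages to a Single Cache Size

Here the requests form a Markov chain on a countable set. Fix a scale $S$ with $L^2\le S\le j/L^3$, and put $\beta=1-j^{-5}$.

The *weight* of a finite initial path is its probability times $\beta^{\text{number of steps}}$. These weights add up to $j^5$. A loop, or any path with a prescribed start, is weighted in the same way given that start.

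Let $W$ be the number of distinct points of a path, and $v_n$ the weight of the paths with $W=n$. Define

$$\psi(n)=\exp\Big(-\frac{(n-j)^2}{2S^2L^2}\Big),\qquad \Phi(\theta)=\sum_nv_n\,\psi(n)\,e^{i\theta(n-j)}.$$

Note that $\psi(n)$ is negligible when $|n-j|>SL^2$.

### (i) Lemma 7.1 (loop insertion)

*Let $1/S\le|\theta|\le\pi$. Consider a countable family of sites $z$, each with finite sets $I_z,J_z\subset B_z$. Say that a path exposes $z$ if it visits $J_z$ and avoids $I_z$. Assume:*

1. *Each $B_z$ meets at most $M$ of the others, where $M$ is a constant.*
2. *For each $x\in J_z\setminus I_z$ there is a set of loops at $x$ of total weight at least $\kappa$. Each stays in $B_z$, returns to $x$ only at its end, visits at least $a$ points of $I_z$, and visits at most $b$ points other than $x$.*
3. *Every path with $|W-j|\le SL^2$ exposes at least $N_0$ sites.*
4. *$b|\theta|\le\pi$ and $\kappa(a\theta)^2N_0\ge L^2$.*

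*Then $\Phi(\theta)$ is negligible, with bounds depending only on $M$.*

*Proof.* First-return loops have total weight at most 1. Hence $\kappa\le1$ and $N_0\ge L^2/\pi^2$.

*Choice of disjoint sets.* Mark each site independently with probability $1/2$. Retain the marked sites whose $B_z$ meets that of no other marked site. Each site is retained with probability at least $2^{-M-1}$. Among any $N_0$ sites, at least $N_0/(M+1)^2$ have independent retention events.

A path as in assumption 3 therefore exposes at least $m=cN_0$ retained sites, except with negligible probability. By averaging, we can fix the retained family so that the exceptional paths have negligible total weight.

*Conditional independence.* Partition the state space into cells: the retained sets $B_z$ and the rest. The *skeleton* of a path lists the first and last points of its successive maximal sojourns in cells. Fix a skeleton and normalize the weights to a probability. The sojourns are then independent.

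So $W$ is a sum of independent counts, one for each cell. Call $W^z$ the count in $B_z$. The exposure events are also independent, and we call their probabilities $q_z$.

*Insertion.* Suppose the sojourns in $B_z$ expose $z$. Insert a loop from assumption 2 at the first visit to $J_z$. This preserves the skeleton and multiplies the probability by the weight of the loop. It raises $W^z$ by some $k\in[a,b]$, and $z$ is no longer exposed.

The operation is injective, because the loop runs from the first visit to $J_z$ until the first return to that point. We can therefore pair each new configuration with an equal mass taken from the configuration it came from. There is enough mass, since the loops have total weight at most 1. The paired mass on each side is at least $\kappa q_z$.

If $|\alpha-\theta|\le|\theta|/2$, then $a|\theta|/2\le|\alpha|k\le3\pi/2$. Thus $|1+e^{i\alpha k}|\le2-c(a\theta)^2$, and

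$$\big|E[e^{i\alpha W}\mid\text{skeleton}]\big|\le\prod_z\big(1-c\kappa(a\theta)^2q_z\big).$$

*Conclusion.* If $\sum q_z\ge m/10$, this product is negligible. Write $\psi(n)=E[e^{iZ(n-j)}]$, with $Z$ centred normal of standard deviation $1/(SL)$. The probability that $|Z|>|\theta|/2$ is negligible. Hence so is the conditional mean of $\psi(W)e^{i\theta W}$.

If $\sum q_z<m/10$, the conditional probability of exposing $m$ retained sites is negligible by Chernoff's bound. The other paths with such a skeleton are exceptional or have negligible $\psi(W)$. Summing over skeletons, of total weight $j^5$, ends the proof. QED

### (ii) Lemma 7.2

*Let $h=\lfloor S/L\rfloor$ and $g\ge1$. Assume:*

1. *$\Phi(\theta)$ is negligible, uniformly for $1/S\le|\theta|\le\pi$.*
2. *$E[T_{n+h}-T_n]\sim hg$, uniformly for $|n-j|\le2SL^2$.*
3. *$E[T_n^2]\le j^4$ for $n\le j+3SL^2$.*

*Then $u_j\sim g$.*

*Proof.* For $n$ as in assumption 3,

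$$\sum_{i<n}|u_i-v_i|\le j^{-5}E[T_n^2]\le1/j.$$

Choose a smooth even $\chi$ equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Put

$$k(y)=\frac{e^{-y^2/(2L^2)}}{2\pi}\int\chi(\alpha)e^{i\alpha y}\,d\alpha .$$

The $L^1$ norm and the total variation of $k$ are bounded, and $\int k\to1$.

By assumption 1, the factor $\chi(S\theta)$ can be inserted in $v_j=\frac1{2\pi}\int_{-\pi}^{\pi}\Phi$ with negligible error. Therefore

$$u_j=\frac1S\sum_{|n-j|\le SL^2}u_n\,k\Big(\frac{n-j}S\Big)+o(1).$$

Group the indices into blocks of length $h$, completing the last block with negligible terms. Replacing $u_n$ by its block average changes the right side by $O(gh/S)=o(g)$, because $k$ has bounded variation. The block averages are $g(1+o(1))$, and the remaining Riemann sum tends to 1. QED

# 8. Appendix: Groups That Are Not Virtually Cyclic

We make the walk lazy, which leaves the product in (R) unchanged. Distances $d(x,y)$ refer to a finite symmetric generating set contained in the support. We write $V(r)$ for the volume of a ball, $p_t(x,y)$ for the transition probabilities, and $p_t=p_t(e,e)$.

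### (i) Quoted estimates

**(a)** For an infinite finitely generated group, $V(r)\asymp r$ if it is virtually cyclic, $V(r)\asymp r^2$ if it is virtually $\mathbb Z^2$, and $V(r)\ge cr^3$ otherwise. This follows from Gromov's theorem and its refinements; see [Woess00, §3].

**(b)** If $V(r)\ge cr^D$, every nonempty finite set $A$ has at least $c|A|^{1-1/D}$ outer neighbours [Coulhon93].

**(c)** Under the same hypothesis, $p_t(x,y)\le C(1+t)^{-D/2}$. This is Varopoulos's bound. For lazy walks that need not be symmetric, it follows from (b) and [Morris05, Theorem 2].

**(d)** Suppose $V(r)\asymp r^D$, and let $\mu$ be admissible with $\mu(e)>0$. Then [Hebisch93, Theorem 5.1]

$$c\,t^{-D/2}e^{-Cd(x,y)^2/t}\le p_t(x,y)\le C\,t^{-D/2}e^{-cd(x,y)^2/t},$$

where the lower bound requires $d(x,y)\le ct$.

### (ii) Parameters

There are two cases.

| Growth | $D$ | $\Lambda$ | $\ell$ | $S$ |
|---|---|---|---|---|
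| At least cubic | 3 | $\lfloor j^{1/20}\rfloor$ | $\Lambda$ | $j^{1/5}$ |
| Quadratic | 2 | $\lfloor L\rfloor$ | $\lfloor j/L^{27}\rfloor$ | $j/L^{24}$ |

Let $g(t)=\sum_{s\le t}p_s$, $g=g(j)$, $t_0=\lceil4jg\rceil$ and $h=\lfloor S/L\rfloor$. In the first case $g$ is bounded, and in the second $g\asymp L$. In both,

$$\Lambda\ell=o(h),\qquad t_0/\ell\le\Lambda^{30}.$$

Decomposing at the last visit to the origin gives $\sum_{s\le t}p_s\gamma(t-s)=1$. Apply this at $t$ and at $2t$:

$$1-\sum_{t<s\le2t}p_s\gamma(2t-s)\le g(t)\gamma(t)\le1. \tag{8.1}$$

The sum tends to 0. In the first case this holds because $\sum p_s<\infty$. In the second it holds because $p_s\le C/s$ and $\gamma(t)\to0$.

By (c), $g(t)\sim g$ uniformly for $\ell/L^2\le t\le jL^4$. On this range $\gamma(t)\sim1/g$, and so

$$w:=E[W_\ell]\sim\ell/g.$$

### (iii) Averaged waiting time

Cut time into pieces of $\ell$ requests. Let $Y_i$ be the number of distinct items in piece $i$. Let $O_i$ be the number of these that occur in earlier pieces. The increase of $W$ over the piece is $Y_i-O_i$, and the $Y_i$ are independent with mean $w$.

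Consider a piece before time $2t_0$. Seen from its first point, the piece and the reversed past are independent walks. Let $H(x,y)$ be the probability that $y$ is among the first $\ell$ points of the walk from $x$. Define $H'$ likewise, with the reversed walk and $2t_0$ points. Then $\sum_yH(x,y)=w$ and

$$H(x,y)\,g(\ell)\le\sum_{s\le2\ell}p_s(x,y).$$

The same bound holds for $H'$, with the reversed kernel and $s\le3t_0$.

All these transition kernels are doubly stochastic. In a product of two of them, we bound the one with the larger time by (c) and sum the other. For all $x,x'$, this gives

$$\sum_yH(x,y)\big(H'(x',y)+H'(y,x')\big)\le\frac C{g^2}\sum_{s\le2\ell}\ \sum_{s'\le3t_0}(1+s+s')^{-D/2}\le Cw\Lambda^{-1/2}. \tag{8.2}$$

Indeed, the middle expression is $O(\sqrt\ell)$ in the first case and $O(\ell\ln L/L^2)$ in the second.

Expand $E[O_i^{2p}]$ as a sum over $2p$ points and over the orders in which the two walks hit them. Label the points in the first order. With $x_0=e$ and $\sigma(0)=0$, the strong Markov property bounds each of the $(2p)!^2$ terms by

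$$\sum_{x_1,\dots,x_{2p}}\ \prod_{r=1}^{2p}H(x_{r-1},x_r)\,H'(x_{\sigma(r-1)},x_{\sigma(r)})$$

for some permutation $\sigma$.

Bound the factors $H'$ with odd $r$ by 1. The others form a perfect matching of the points. Now sum over $x_{2p},\dots,x_1$ in that order. The higher index of each matched pair contributes (8.2), and the lower contributes $w$. Hence

$$\|O_i\|_{2p}\le C_p\,w\Lambda^{-1/4}.$$

The same expansion gives $E[Y_i^p]\le p!\,w^p$.

Group the pieces into blocks of $\Lambda$. By Rosenthal's inequality, the increase of $W$ over a block differs from $\Lambda w$ by at most $C_p\Lambda^{3/4}w$ in $L^{2p}$. Let $\Omega$ be the event that the difference is at most $\Lambda^{7/8}w$ for every block meeting $[1,t_0]$. There are at most $\Lambda^{30}$ such blocks, so $\Pr[\Omega^c]=O(\Lambda^{-A})$ for every $A$.

On $\Omega$ we have $W_{t_0}\ge3j$ and, uniformly for $n\le2j$,

$$T_{n+h}-T_n=(1+o(1))\,h\ell/w+O(\Lambda\ell)\sim hg.$$

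Disjoint periods of length $t_0$ have independent ranges. Therefore

$$\Pr[T_{3j}>it_0]\le2^{-i},\qquad E[T_{3j}^2]\le Ct_0^2. \tag{8.3}$$

By Cauchy–Schwarz, $E[T_{3j}1_{\Omega^c}]=o(h)$. Assumptions 2 and 3 of Lemma 7.2 follow.

### (iv) Miss rate

Take $t=\lfloor jL^4\rfloor$. Since $T_j\ge j$, Proposition 1 gives

$$\gamma(t)-\Pr[T_j>t]\le MR[j]\le\gamma(j).$$

With (8.3), we obtain $MR[j]\sim1/g$.

### (v) Short loops

In Lemma 7.1, take every vertex as a site. Let $I_z=\{z\}$, and let $J_z=B_z$ be the ball of radius 1 around $z$. Use the loop $x\to z\to x$. Then $a=b=1$ and $\kappa\ge c$, and (b) allows $N_0=c\sqrt j$.

Thus $\Phi(\theta)$ is negligible for $j^{-1/5}\le|\theta|\le\pi$. This is all that is needed when the growth is at least cubic.

### (vi) Long loops for quadratic growth

It remains to treat $1/S\le|\theta|\le j^{-1/5}$. We choose a large constant $K$, then a small constant $c_0$, and put $r=\lfloor c_0|\theta|^{-1/2}\rfloor$.

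The sites form a maximal set of vertices at mutual distances greater than $r$. The sets $I_z,J_z,B_z$ are the balls of radii $r,4r,Kr$ around $z$. Quadratic growth gives assumption 1 of Lemma 7.1. For small $c_0$, we can take $b=V(Kr)\le\pi/|\theta|$.

*Number of exposed sites.* Let $A$ be the visited set, with $|A|\ge j/2$. Apply (b) to the successive neighbourhoods of $A$. At least $cr\sqrt j$ vertices have distance from $A$ in $(2r,3r]$. Each is within $r$ of a site, and that site is exposed. We may therefore take

$$N_0=c\sqrt j/r\ge cL^{12}.$$

*Weight of the loops.* Let $\Gamma(x,y)$ be the total weight of the paths from $x$ to $y$ within $B_z$. Let $x,y\in J_z$ and $r^2\le t\le2r^2$. By (d), $p_t(x,y)\ge c/r^2$, with $c$ independent of $K$. The paths that leave $B_z$ contribute at most

$$\sup_{s,\ v\notin B_z}p_s(v,y)\le C/((K-4)r)^2.$$

For large $K$, summing over $t$ gives $\Gamma(x,y)\ge c$.

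By (c), the walk leaves $B_z$ within $Cr^2$ steps with probability at least $1/2$, from any start. Hence $\Gamma(x,x)\le2g(Cr^2)\le CL$.

Now take $x\in J_z\setminus I_z$ and $y\in I_z$. Paths in $B_z$ from $x$ to $y$ that meet these points only at their ends have weight at least $\Gamma(x,y)/(\Gamma(x,x)\Gamma(y,y))$. Paths in $B_z$ from $y$ to a first visit of $x$ have weight $\Gamma(y,x)/\Gamma(x,x)$. So the first-return loops at $x$ that stay in $B_z$ and visit $y$ have weight at least $c/L^3$.

Average this over $y\in I_z$. All first-return loops together weigh at most 1. Those visiting a fraction at least $c/(2L^3)$ of $I_z$ must therefore weigh at least $c/(2L^3)$.

We can thus take $\kappa=c/L^3$ and $a=cr^2/L^3$. Then $\kappa(a\theta)^2N_0\ge cL^3$, and Lemma 7.1 applies.

Lemma 7.2 now gives $u_j\sim g\sim1/MR[j]$ in both cases. In the first, $g\to1/\Pr[\text{no return}]$. For the lazy simple walk on $\mathbb Z^2$ we have $p_t\sim2/(\pi t)$, and removing the laziness gives $u_j\sim(\ln j)/\pi$. QED

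# 9. Appendix: The Group $\mathbb Z$

Let $\mu$ be admissible, with variance $\sigma^2$ and largest step $K$. In this appendix the weight of a path is the product of its step probabilities.

### (i) Miss rate

The potential kernel $a\ge0$ satisfies [Spitzer76, §§28–29]

$$a(0)=0,\qquad\sum_y\mu(y)a(x+y)-a(x)=1_{x=0},\qquad a(x)\sim|x|/\sigma^2.$$

By optional stopping, the walk from 0 reaches distance $n$ before returning with probability $\sim\sigma^2/n$. From $|x|\le K$, it reaches distance $n$ from 0 before hitting 0 with probability at most $C/n$.

Let $0=y_0<y_1<\dots<y_{m+1}$, with $m\le2$. When the walk first passes $y_i$, it is within $K$ of it. Starting from 0 or 1, and ignoring time 0, we get

$$\Pr[\text{reach }[y_{m+1},\infty)\text{ avoiding }y_0,\dots,y_m]\le C\prod_{i=0}^m\frac1{y_{i+1}-y_i}. \tag{9.1}$$

By Proposition 1, $MR[j]$ is the probability that an excursion from 0 visits $j$ other points. Such an excursion either reaches distance $j-j^{2/3}$, or reaches distance $j^{2/3}$ on both sides. The latter has probability $O(j^{-4/3})$.

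Conversely, take $n=j+\lceil j^{2/3}\rceil$. Count the points of $[1,n-1]$ missed by the excursion, on the event that it reaches $[n,\infty)$. By (9.1), this count has mean $O(L/j)$. It exceeds $j^{2/3}-1$ with probability $o(1/j)$. The negative side is symmetric. Hence

$$MR[j]\sim\sigma^2/j.$$

### (ii) Exit from an interval

For a function $f$ on $\{1-K,\dots,0\}$, let $A_f(x)$ be the mean of $f$ at the first point in $(-\infty,0]$ of the walk from $x$.

The descending ladder heights are at most $K$, and they include every positive element of the support of $\mu$. The renewal theorem for bounded aperiodic steps gives

$$A_f(x)=\langle f\rangle+O(\|f\|_\infty\rho^x),\qquad\rho<1,$$

where $\langle f\rangle$ is an average with strictly positive coefficients.

Put $v(x)=x-A_{\rm id}(x)$. It vanishes for $x\le0$, is positive for $x\ge1$, and equals $x+c_1+O(\rho^x)$ with $c_1\ge0$.

For the interval $[1,n]$, write $x'=n+1-x$ and $n^*=n+1+2c_1$. The function

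$$A_f(x')-\langle f\rangle+\langle f\rangle\,\frac{v(x)-v(x')+x'+c_1}{n^*}$$

is harmonic on $[1,n]$. Up to $O(\rho^n)$, it is 0 on the left boundary and $f(x')$ on the right boundary.

Take for $f$ the indicator of a point. By the maximum principle, the probability of leaving through the corresponding point on the right is, up to $O(\rho^n)$,

$$\frac{\langle f\rangle v(x)}{n^*}\quad(1\le x\le K),\qquad A_f(x')-\frac{\langle f\rangle v(x')}{n^*}\quad(1\le x'\le K).$$

If $A_f(x')=0$, the second probability is zero for every $n$.

Measure starting and exit points from their nearest end. Lengthening the interval from $n$ to $n+h$, with $h\le n$, then multiplies these probabilities by

$$1+O(h/n)\ \text{ for a crossing},\qquad1+O(h/n^2)\ \text{ for an exit on the same side}. \tag{9.2}$$

Next, let $e_n(x)$ be the mean exit time from $[1,n]$. Then $\sigma^2e_n(x)$ is $xx'$ minus the harmonic extension of its boundary values. With $f(y)=(n+1)y-y^2$, this reads

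$$\sigma^2e_n(x)=xx'-A_f(x)-A_f(x')+\langle f\rangle+O(n\rho^n).$$

In particular $e_n(x)\le Cn^2$, and $e_n(1)=e_n(n)\le Cn$. The total weight of all paths in $[1,n]$ is

$$Z_n=\sum_{x=1}^ne_n(x)=\frac{n^3}{6\sigma^2}+P(n)+O(n^2\rho^n), \tag{9.3}$$

where $P$ is a polynomial of degree at most 2.

### (iii) Holes

Let $\nu_n$ be the weight measure on paths, with any start, whose minimum is 1 and whose maximum is $n$. By (9.3), its total mass is

$$Z_n-2Z_{n-1}+Z_{n-2}=n/\sigma^2+O(1). \tag{9.4}$$

Call the unvisited points of $[1,n]$ *holes*, and let $H$ be their number. Translation gives

$$u_j=\sum_{0\le h\le Kj}\nu_{j+h}(H=h). \tag{9.5}$$

Split a path at its first visits to the two extreme points. The first parts have total weight at most $n$, and the last parts at most $Cn$. The middle part crosses the interval while avoiding the holes. So (9.1) gives, for $1<y<z<n$,

$$\nu_n(y\text{ is a hole})\le\frac{Cn^2}{y(n-y)},\qquad\nu_n(y,z\text{ are holes})\le\frac{Cn^2}{y(z-y)(n-z)}. \tag{9.6}$$

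Summing gives $\int H^2d\nu_n\le Cn\ln^2n$. Hence the terms with $h>j^{1/10}$ in (9.5) add up to $o(j)$, and also $\nu_j(H>j^{1/10})=o(j)$.

The same splitting shows that the paths with a prescribed start have $\nu_n$-mass at most $C$. By reversal, so do the paths with a prescribed end.

### (iv) Stretching the middle

Let $d=\lfloor j^{3/4}\rfloor$ and $0\le h\le j^{1/10}$. Remove from $[1,j+h]$ the gap formed by the $d+h$ points following $\lfloor j/2\rfloor$. What remains is identified with a set $\mathcal X$ that does not depend on $h$.

By (iii), the paths that start in the gap, end in it, or have a hole in it have mass $O(d)$.

For a path with both ends in $\mathcal X$, delete its visits to the gap and call the result its *trace*. Let $\nu'_h$ be the induced measure on traces, and $H'$ the number of holes in $\mathcal X$. For every $k$,

$$\nu_{j+h}(H=k)=\nu'_h(H'=k)+O(d). \tag{9.7}$$

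The mass of a trace is the product of the transition probabilities of the walk observed outside the gap. Only transitions from the $2K$ points next to the gap depend on $h$, and (9.2) applies to them.

From each of these points, the walk leaves $[1,j+h]$ before returning with probability at least $c/j$. With negligible probability, therefore, it makes more than $jL^2$ visits to them before leaving. Each visit starts a crossing of the gap with probability at most $C/d$. So the probability of more than $jL^3/d$ crossings is also negligible.

Summing over starting points and continuations costs a factor at most $Cj^3$. The traces exceeding either bound thus have negligible mass, under both $\nu'_h$ and $\nu'_0$.

For every other trace, (9.2) shows that the two masses agree up to a factor

$$\exp\big(O(hjL^3/d^2)\big)=1+o(1).$$

Now use (9.7), both for $h$ and for 0, and sum over $h$:

$$u_j=(1+o(1))\sum_{h\le j^{1/10}}\nu_j(H=h)+O(dj^{1/10})+o(j).$$

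By (9.4), $u_j\sim j/\sigma^2$. QED

# 10. Appendix: Virtually Cyclic Groups with Torsion

Let $G$ be infinite, virtually cyclic and not isomorphic to $\mathbb Z$. It has a finite subgroup $F$ of order $f\ge2$. Let $m_F$ be the uniform law on $F$, and let $\mu_0$ be admissible with $\mu_0(e)>0$. Put

$$\mu_1=m_F*\mu_0*m_F,\qquad\mu=(1-\varepsilon)m_F+\varepsilon\mu_1.$$

The law $\mu$ is admissible. We show that (R) fails for small $\varepsilon$. The constants below do not depend on $\varepsilon$.

### (i) Incomplete cosets

By invariance, we may take $X_1$ uniform on $F$. The steps drawn from $\mu_1$ divide time into *stays*, whose lengths are independent geometric variables of mean $1/\varepsilon$.

The left cosets $Y_0,Y_1,\dots$ occupied during the stays form a transitive Markov chain. It is distributed as the cosets of the $\mu_1$-walk and is independent of the lengths. Given the cosets and the lengths, the requests are independent and uniform in their cosets.

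By estimate (d) of Appendix 8 and the upper bound in (8.1), the no-return probability of $Y$ satisfies $\gamma_Y(t)\le C/\sqrt{t+1}$. This is also the probability that $Y_t$ is new, since both are the increment of the expected range.

Decompose at the first and last visits to a coset. The expected number of cosets occurring exactly $k$ times in $Y_0,\dots,Y_{n-1}$ is at most

$$\max_m\sum_{s+t=m}\gamma_Y(s)\gamma_Y(t)\le C.$$

Each stay fails to cover its coset with probability at most $C\varepsilon$, independently given $Y$. Let $B_n$ be the event that some coset is partly but not fully visited before stay $n$. For small $\varepsilon$, uniformly in $n$,

$$\Pr[B_n]\le C\sum_{k\ge1}(C\varepsilon)^k\le C\varepsilon.$$

### (ii) Oscillation of the waiting time

Let $E_n$ be the event that $Y_0,\dots,Y_n$ contains at most $J$ cosets. By estimate (d), in $CJ^2$ steps the $\mu_1$-walk moves far enough to visit more than $J$ cosets, with probability at least $1/2$. Hence $\Pr[E_n]\le2e^{-cn/J^2}$.

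Outside $B_n$, the count $W$ is a multiple of $f$ during stay $n$ as soon as the current coset is covered. Covering it takes at most $C$ requests on average. By Cauchy–Schwarz,

$$\sum_{i\le J,\ f\nmid i}u_i\le\sum_n\Big(C\Pr[E_n]+\varepsilon^{-1}\Pr[E_n\cap B_n]\Big)\le CJ^2\varepsilon^{-1/2}.$$

On the other hand, $n$ stays visit at most $C\sqrt n$ cosets on average. With probability at least $1/2$, the first $cJ^2$ stays therefore visit at most $J/f$ cosets. For large $J$,

$$\sum_{i\le J}u_i\ge cJ^2/\varepsilon.$$

The indices not divisible by $f$ thus carry a fraction at most $C\sqrt\varepsilon$ of the sum.

Suppose (R) holds. Since $MR$ is nonincreasing, $u_{i+1}\ge(1-o(1))u_i$. Pair each multiple of $f$ with its successor, and let $J\to\infty$ with $J\equiv1\pmod f$. The same fraction is then at least $1/2-o(1)$, a contradiction for small $\varepsilon$.

Together with Appendices 8 and 9, this proves Theorem 2. QED

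# 11. Appendix: Rapidly Mixing Finite Graphs

We prove Theorem 3 from Lemma 7.2, with $S=j^{0.4}$. Constants depend only on $d$ and $\varepsilon$. The stationary law satisfies $1/(dN)\le\pi(x)\le d/N$.

We use two published bounds.

- The stationary flow out of a set $A$ is at least $\min(\pi(A),\pi(A^c))/(4\tau)$ [Levin17, §7.2].
- Suppose that changing one request changes a function of $k$ consecutive requests by at most $\delta$. For any initial law, the function deviates from its mean by more than $x$ with probability at most $2\exp(-cx^2/(k\delta^2\tau))$ [Paulin15, §2].

### (i) Loops and moments

By the first bound, a set of size $(1+o(1))j$ has at least $cj/\tau\ge cj^{0.9}$ outer neighbours. The short loops of Appendix 8(v) then give assumption 1 of Lemma 7.2.

Given any set of at most $(1-\varepsilon/2)N$ vertices, the walk is outside it after $C\tau$ steps with probability at least $c$. Applied to the visited set, this gives $E[T_n^2]\le C(j\tau)^2$ for $n\le j+\sqrt j$, and hence assumption 3. Applied to the contents of the cache, it gives

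$$MR[j]\ge c/\tau\ge cj^{-0.1}.$$

### (ii) Miss rate

Put $w(k)=E[W_k]$ and $k_0=\lceil j^{1.11}\rceil$. Outside an event of negligible probability,

$$|W_k-w(k)|\le j^{0.61}\qquad\text{for all }k\le2k_0.$$

Let $k_-$ be the first $k$ with $w(k)\ge j-2j^{0.61}$. If $k_->k_0$, then up to a negligible term

$$MR[j]\le\gamma(k_0)\le w(k_0)/k_0\le j^{-0.11},$$

which is impossible. So $j/2\le k_-\le k_0$. The same comparison gives $\gamma_*:=\gamma(k_-)\ge cj^{-0.1}$.

For $t\ge j/2$ we have $p_t(x,x)\le d/N+2^{-\lfloor t/\tau\rfloor}\le C/j$. Consequently $\gamma(t)-\gamma(t+1)\le C/j$, and

$$\gamma(t)\sim\gamma_*\qquad\text{for }k_-\le t\le k_-+2j^{0.72}.$$

With $k_+=k_-+\lceil j^{0.72}\rceil$, we get $w(k_+)\ge j+2j^{0.61}$. Except with negligible probability, $k_-<T_n\le k_+$ for all $|n-j|\le\sqrt j$. Proposition 1 now gives $MR[j]\sim\gamma_*$.

### (iii) Averaged waiting time

Let $s=\lfloor j^{0.35}\rfloor$ and $k_-\le k\le k_+$. Given the first $k$ requests, $W_{k+s}-W_k$ is within $j^{0.23}$ of its conditional mean, except with negligible probability.

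Let $\varphi$ be the expected number of distinct vertices outside $\{X_1,\dots,X_k\}$ in an independent stationary run of length $s$. Coupling after $\tau\lceil L^2\rceil$ steps shows that the conditional mean is $\varphi+O(\tau L^2)$.

Changing one request changes $\varphi$ by at most $sd/N\le Cj^{-0.65}$. Hence $|\varphi-E\varphi|\le1$, except with negligible probability. Simultaneously for all these $k$, we obtain

$$W_{k+s}-W_k=w(k+s)-w(k)+O(j^{0.23})\sim s\gamma_*,$$

because $s\gamma_*\ge cj^{0.25}$.

Since $s=o(h)$ for $h=\lfloor S/L\rfloor$, it follows that $T_{n+h}-T_n\sim h/\gamma_*$, uniformly for $|n-j|\le2SL^2$. The exceptional events contribute negligibly to the expectation, by the second moment bound.

Lemma 7.2 gives $u_j\sim1/\gamma_*\sim1/MR[j]$. QED
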